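# Escape Efficiency of Small-Radius Sharpness-Aware Minimization under Isotropic Gaussian Noise: Large Batches Favor Sharper Minima, and Alternating with SGD Beats Both

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is often said to find flat minima because it leaves sharp ones faster than stochastic gradient descent (SGD). We examine this for the normalized SAM update when escape means crossing a saddle. We assume a smooth loss in any fixed dimension, a nondegenerate minimum and saddle, additive isotropic Gaussian mini-batch noise, a vanishing learning rate, and a small radius $\rho$. We compute the exponent of the mean exit time through order $\rho^2$.

First, the exponent has no term of order $\rho$, at any fixed batch size or in the large-batch limit. Second, in the large-batch limit and under a generic condition on the escape route, the minimum contributes $+\rho^2\lambda/3$, where $\lambda$ is its smallest Hessian eigenvalue. SAM therefore leaves a minimum that is sharp enough relative to its saddle exponentially more slowly than SGD. Between two equally deep wells, it settles in the one with larger $\lambda$. With strong noise, it settles instead in the one with smaller Hessian trace. Third, alternating long blocks of SAM and SGD lowers the exponent at order $\rho$. This schedule escapes exponentially faster than either method, even with an arbitrarily small fraction of SAM steps.

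**Keywords** Sharpness-Aware Minimization, Escape Efficiency, Large Deviations, Implicit Bias, Parsimonious SAM

# Chapter 1. Introduction

SAM [2] was designed to find minima whose whole neighborhood has low loss. One explanation for its success is dynamical: an optimizer that leaves sharp valleys quickly will spend its time in flat ones. For SGD, this idea has been made quantitative through mean exit times [3, 4] and stationary distributions [5].

Park [1] brought this viewpoint to SAM. That work treats SAM as SGD on the worst-case loss, observes that the worst-case loss makes a quadratic valley shallower, and concludes that SAM escapes faster. It also suggests that occasional SAM steps suffice for escape, and proposes Parsimonious SAM (PSAM). Two issues remain. The implemented update is not SGD on the worst-case loss, because its perturbation depends on the same noise as its descent step. Moreover, a quadratic valley has no saddle, so leaving it is different from reaching another valley.

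Later theory has mostly concerned other mechanisms. SAM reduces sharpness along a connected set of minimizers [7, 8]. It has continuous-time stochastic models [9], and it can be attracted to saddles [9, 10]. A simplified SAM destabilizes minima that are stable for SGD [11], and exit from wells narrower than the scale of SAM's oscillation has been studied in a regenerative model [12]. To our knowledge, the rate at which the normalized update crosses a barrier has not been determined.

We determine this rate for small $\rho$ and vanishing learning rate, under additive isotropic Gaussian noise. With this noise, the exit exponent of SGD does not depend on curvature, so any dependence on curvature is due to SAM. For a nondegenerate minimum and saddle, our contributions are as follows.

- **An escape law through order $\rho^2$** (Theorems 3.2.1 and 3.2.2). The first-order term vanishes. In the large-batch limit, for a generic escape route, the second-order term makes a minimum harder to leave as its smallest curvature grows.
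- **A reversal of the implicit bias** (Theorem 3.3.1). Between two equally deep wells, SAM with strong noise selects the smaller Hessian trace. In the large-batch limit, it generically selects the larger smallest eigenvalue.
- **A schedule that beats both methods** (Theorem 4.2.1). Alternating long blocks of SAM and SGD gains a first-order term determined by the steepest slope of the escape route. Between two equally deep wells, it selects the one with the gentler wall.

We use the Freidlin–Wentzell method [6]. A similar first-order cancellation is known for escape under weakly colored noise [13]. The idea that a rare escape synchronizes with a periodic drive comes from [14], and selection through asymmetric slopes is the principle of flashing ratchets [15].

# Chapter 2. Preliminaries

Section 2.1 defines the algorithm, Section 2.2 the exit exponent, and Section 2.3 the landscapes.

**Primitives** The loss $\mathcal L:\mathbb R^d\to\mathbb R$ is $C^\infty$, and $d\ge1$ is fixed. We write $|\cdot|$ for the Euclidean norm and $B_r(w)$ for the open ball of radius $r$ around $w$.

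## 2.1 Sharpness-Aware Minimization

The mini-batch loss at step $k$ is $\mathcal L(w)+\sigma\,\xi_k\cdot w$, where the $\xi_k$ are independent $\mathcal N(0,I_d)$ vectors. The variance $\sigma^2$ is inversely proportional to the batch size. As in [2], ascent and descent use the same mini-batch:

$$g_k=\nabla\mathcal L(w_k)+\sigma\xi_k,\qquad w_{k+1}=w_k-\eta\Big(\nabla\mathcal L\Big(w_k+\rho\frac{g_k}{|g_k|}\Big)+\sigma\xi_k\Big).\tag{2.1}$$

Setting $\rho=0$ gives SGD. Step $k$ takes place at time $k\eta$.

## 2.2 Escape Efficiency

Let $\theta=\eta\sigma^2$. We consider two limits, both taken with $\rho$ fixed.

- In the **fixed-batch regime**, $\eta\to0$ and $\sigma>0$ is fixed.
- In the **large-batch regime**, $\eta\to0$ and $\sigma\to0$ at arbitrary relative rates.

**Definition 2.2.1.** (Exit exponent) Start at a local minimum $w^*$ in an open set $D$, and let $\nu=\min\{k\eta:w_k\notin D\}$. The exit exponent $\mathcal E$ denotes any limit point of $\theta\log\mathbb E[\nu]$.

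Every expansion of $\mathcal E$ below holds for both the lower and the upper limit, with remainders taken as $\rho\to0$. The escape efficiency $\mathbb E[\nu]^{-1}$ of [1, 4] has exponential order $e^{-\mathcal E/\theta}$. Thus any fixed gap between exponents is an exponential gap in efficiency.

## 2.3 Valleys and Saddles

**Assumption 2.3.1.** (Valley with a saddle) The Hessian $H_*$ at the minimum $w^*$ is positive definite. The point $s$ is a nondegenerate critical point whose Hessian $H_s$ has exactly one negative eigenvalue $-\mu$. The component $\Omega$ of $\{\mathcal L<\mathcal L(s)\}$ containing $w^*$ contains exactly one of the two gradient-descent orbits leaving $s$. The set $D$ is bounded and open, contains $\overline\Omega$, and has no critical point other than $w^*$ and $s$ in its closure.

We write $\Delta\mathcal L=\mathcal L(s)-\mathcal L(w^*)$ and let $\lambda$ be the smallest eigenvalue of $H_*$. The **escape route** $\gamma$ is the solution of $\dot\gamma=\nabla\mathcal L(\gamma)$ with $\gamma(-\infty)=w^*$ and $\gamma(\infty)=s$.

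**Assumption 2.3.2.** (Generic route) As $t\to-\infty$, the direction of $\gamma(t)-w^*$ approaches the $\lambda$-eigenspace of $H_*$.

This fails only if the route lies in a submanifold of positive codimension, the strong stable manifold of $w^*$. It always holds when $d=1$.

Under Assumption 2.3.1, SGD obeys the classical law $\mathcal E_{\rm SGD}=2\Delta\mathcal L$ [6]. In both regimes this also follows from Lemma 6.1.2 and identity (6.4) below.

# Chapter 3. Proposed Theory

## 3.1 Motivation

Here is an informal picture in one dimension with weak noise. To climb a wall on which $\mathcal L'>0$, the optimizer needs a run of mini-batches whose gradients have the wrong sign. On those mini-batches, SAM perturbs toward $w-\rho$, which is downhill. A climbing iterate therefore pays for $\mathcal L(w-\rho)$, the *lowest* loss in its neighborhood.

This lowers the cost of reaching $w$ by about $2\rho\mathcal L'(w)$. The discount is visible if the exit boundary lies on the wall, as it does in a quadratic valley. It disappears at the saddle, where the slope is zero. What remains is decided within distance $O(\rho)$ of the two critical points.

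## 3.2 Escape Efficiency of SAM

Let $\Psi(a)=\mathbb E|a+\sigma\xi|-\mathbb E|\sigma\xi|$, where $\xi\sim\mathcal N(0,I_d)$. At a point $w$, put $a=\nabla\mathcal L(w)$, $H=\nabla^2\mathcal L(w)$ and $e=(a+\sigma\xi)/|a+\sigma\xi|$, and define

$$q(w)=\mathbb E\,\nabla^3\mathcal L(w)[a,e,e]+4\,a^\top H\,\nabla^2\Psi(a)\,H\,\nabla\Psi(a)-\frac2{\sigma^2}\operatorname{Var}(a^\top He).\tag{3.1}$$

**Theorem 3.2.1.** *(No first-order gain at any batch size) Under Assumption 2.3.1, in the fixed-batch regime,*

$$\mathcal E_{\rm SAM}=2\Delta\mathcal L+\rho^2\,\Gamma_\sigma+o(\rho^2),\qquad \Gamma_\sigma=\int_{-\infty}^{\infty}q(\gamma(t))\,dt.$$

*Moreover, $\Gamma_\sigma\to(\operatorname{tr}H_s-\operatorname{tr}H_*)/d$ as $\sigma\to\infty$.*

With strong noise and small $\rho$, SAM is therefore faster than SGD if the minimum has a larger trace than the saddle, and slower if it has a smaller one. Sharpness of the minimum helps escape in this case. The proof is in Section 6.2.

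When the noise is small compared with the radius, the effect of sharpness has the opposite sign.

**Theorem 3.2.2.** *(Large batches make sharp minima harder to leave) Under Assumptions 2.3.1 and 2.3.2, in the large-batch regime,*

$$\mathcal E_{\rm SAM}=2\Delta\mathcal L+\rho^2\Big(\frac\lambda3-S(H_s)\Big)+o(\rho^2).$$

*The finite constant $S(H_s)$, constructed in Section 6.3, depends only on $H_s$. It satisfies $S(H_s)\ge(8+16\sqrt2/3)\mu$, with equality when $d=1$.*

If $\lambda>3S(H_s)$, then SAM is exponentially slower than SGD for every sufficiently small $\rho>0$. In one dimension, the threshold is $\lambda/\mu=24+16\sqrt2\approx46.6$. For example, $\mathcal L'(w)=w(1-w)e^{-4w}$ with $D=(-1,2)$ has $\lambda/\mu=e^4\approx54.6$.

The term $\lambda/3$ comes from normalization. Arbitrarily close to the minimum, SAM still exerts a restoring force of order $\rho\lambda$, which weak noise rarely overturns. The proof is in Section 6.3.

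## 3.3 Biasing Effect of SAM between Valleys

We call $\mathcal L$ a **balanced double well** if the following hold.

- Its only critical points are two minima $w_1,w_2$ of equal loss and a saddle $s$.
- Each minimum satisfies Assumption 2.3.1 with this saddle and some $D$.
- The Hessian is bounded, and $w\cdot\nabla\mathcal L(w)\ge c|w|^2-C$ for some $c,C>0$.

An algorithm **selects** $w_i$ if all of its stationary distributions converge weakly to the point mass at $w_i$ in the given regime.

**Theorem 3.3.1.** *(Batch size reverses the bias) Let $\mathcal L$ be a balanced double well, with Hessians $H_1,H_2$ at its minima.*

*(i) Suppose that $\lambda_{\min}(H_1)>\lambda_{\min}(H_2)$ and that both routes satisfy Assumption 2.3.2. For all sufficiently small $\rho>0$, SAM selects $w_1$ in the large-batch regime.*

*(ii) Suppose that $\operatorname{tr}H_1>\operatorname{tr}H_2$. For every sufficiently large $\sigma$ and all $\rho\in(0,\rho_0(\sigma))$, SAM selects $w_2$ in the fixed-batch regime.*

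Both inequalities hold if $H_1\succ H_2$. In that case, large-batch SAM selects the minimum that is sharper in every direction, although the other minimum has a lower worst-case loss. The proof is in Section 6.5.

# Chapter 4. Proposed Framework

## 4.1 Motivation

SAM earns its discount while the wall steepens and returns it while the wall flattens. If SAM is switched off at the steepest point, the discount is kept.

The algorithm does not need to know when that point is reached. Escape takes exponentially many attempts, and the successful one will be well timed relative to the switches. This suggests arranging the SAM steps of PSAM [1] in blocks.

## 4.2 Method

**Algorithm 1 (Block PSAM).** Given durations $T_1,T_2$, repeat the following.

1. Take $\lceil T_1/\eta\rceil$ SAM steps (2.1).
2. Take $\lceil T_2/\eta\rceil$ SGD steps.

Let $G=\max_t\Psi(\nabla\mathcal L(\gamma(t)))>0$, where $\Psi(a)$ is read as $|a|$ in the large-batch regime. In both regimes, $G$ is a strictly increasing function of the largest slope along the route.

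**Theorem 4.2.1.** *(Alternation beats both methods) Let $T_1,T_2\ge\rho^{-3}$ be held fixed as $\theta\to0$. Under Assumption 2.3.1, in either regime,*

$$\mathcal E_{\rm Block}=2\Delta\mathcal L-2\rho G+o(\rho),$$

*with a remainder that is uniform in $T_1,T_2$. In a balanced double well whose two routes have different largest slopes, Block PSAM selects the minimum with the smaller largest slope, for all sufficiently small $\rho>0$.*

Here stationarity refers to the chain observed at the start of each period. Under the assumptions of Chapter 3, the exponents of SAM and SGD are $2\Delta\mathcal L+O(\rho^2)$. Block PSAM is thus exponentially faster than both for small $\rho$.

Unequal slopes also play a new part. In [1, 16] they determine a preferred position inside one valley, whereas here they determine which valley is chosen. The proof is in Sections 6.4 and 6.5.

**Computational Cost of Block PSAM** The fraction of steps that need a second gradient tends to $T_1/(T_1+T_2)$. It can be made arbitrarily small without changing the first-order gain.

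# Chapter 5. Concluding Remark

Under isotropic Gaussian noise and for small radii, SAM alone does not lower the barrier at a nondegenerate saddle to first order. Its second-order effect favors flat minima when the noise is strong, and generically favors sharp minima in the large-batch limit. Alternating it with SGD produces a first-order gain.

These are asymptotic statements about exponentially long times, and we report no experiments. They do not cover large radii, or anisotropic or state-dependent noise. In particular, the Hessian-shaped covariance of [1] is covered only when it is a multiple of the identity. The crossover at $\sigma\asymp\rho$ and a closed form for $S(H_s)$ when $d>1$ remain open.

# Chapter 6. Supplementary Materials

## 6.1 Paths and Their Costs

Write $a=\nabla\mathcal L(w)$, $n=|a|$, $H=\nabla^2\mathcal L(w)$ and

$$P(w,e)=\nabla\mathcal L(w+\rho e)-\nabla\mathcal L(w).$$

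Then $|P|\le C\rho$, and one SAM step equals $-\eta(g+P(w,g/|g|))$. Constants $c,C$ may depend on $\mathcal L$, on $D$, and on $\sigma$ in the fixed-batch regime. They never depend on $\rho$ or $\eta$. The notation $o(\cdot)$ refers to $\rho\to0$.

For exit problems we modify $\mathcal L$ far from $D$ so that its derivatives are bounded. On $\overline D$, the quantity $n$ is comparable to the distance from $\{w^*,s\}$.

Let $v$ be the unit eigenvector of $H_s$ for $-\mu$ that points away from $\Omega$. Remove from $\{\mathcal L<\mathcal L(s)+\kappa\}$ a small fixed disk around $s$ in the hyperplane $s+v^\perp$, and let $\Omega'$ be the component containing $\Omega$. Away from $s$, the boundary of $\Omega$ is a regular level set. Hence, for small $\kappa>0$, we have $\overline{\Omega'}\subset D$, the set $\Omega'$ agrees near $s$ with $\{(w-s)\cdot v<0\}$, and

$$\mathcal L(w)-\mathcal L(s)\ge c|w-s|^2\quad\text{on }\partial\Omega'.\tag{6.1}$$

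**Fixed-batch paths** A path is an absolutely continuous curve $\phi$. Its cost rate is $\sup_p\{p\cdot\dot\phi-\mathcal H(\phi,p)\}$, where

$$\mathcal H(w,p)=\sigma^2\log\mathbb E\exp\big(-p\cdot(g+P(w,g/|g|))/\sigma^2\big),\qquad g=a+\sigma\xi.$$

Shifting the Gaussian mean gives

$$\mathcal H(w,p)=\tfrac12|p|^2-p\cdot a+\sigma^2\log\mathbb E\exp\big(-p\cdot P(w,e')/\sigma^2\big),\tag{6.2}$$

where $e'$ is the direction of $a-p+\sigma\xi$. The last term is smooth in $(\rho,w,p)$ and has absolute value at most $C\rho|p|$.

**Large-batch paths** A path comes with measurable controls $r\ge0$ and $|e|=1$, and satisfies

$$\dot\phi=-re-P(\phi,e),\qquad\text{cost rate}=\tfrac12|re-a|^2.\tag{6.3}$$

In both regimes, the cost $I$ is the time integral of the cost rate. For SGD, the cost rate is

$$\tfrac12|\dot\phi+a|^2=2\tfrac{d}{dt}\mathcal L+\tfrac12|\dot\phi-a|^2.\tag{6.4}$$

A path of zero cost is called *free*. The *cores* are the closed balls of radius $R_0\rho$ around $w^*$ and $s$, where $R_0$ is a large constant. We use three elementary facts.

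**(C1)** A curve of length $\ell$ can be traversed at speed $C(\rho+\max n)$ and at cost at most $C'\ell(\rho+\max n)$.

For fixed batches this follows from (6.2). For large batches, let $V$ be the desired velocity. The map sending $e$ to the direction of $-V-P(w,e)$ is a contraction of the sphere. Its fixed point gives a control with $r\le2|V|$.

**(C2)** Wherever $n\ge C\rho$, the cost rate is at least $\frac d{dt}\mathcal L+n^2/4$. In particular, this holds on a neighborhood of $\overline D$ minus the cores.

To see this, take $p=a$ in (6.2), or use $\frac12|re-a|^2\ge-a\cdot(re-a)-n^2/2$ in (6.3). Consequently, a path of bounded cost that stays in $\overline D$ and avoids the cores lasts $O(\rho^{-2})$.

**(C3)** Suppose that a free path starts near $s$, with $(w-s)\cdot v>0$ and with loss below every value on the saddle core. Then it leaves $\overline D$.

Indeed, its loss decreases by (C2), so it can enter neither the saddle core nor $\Omega$.

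**Lemma 6.1.1.** *Fix $T,V,\varepsilon>0$. The following hold eventually in either regime, for the linearly interpolated chain.*

*(a) Let $\phi$ be a path on $[0,T]$ of cost $I$. From any point in a small neighborhood of $\phi(0)$, the chain stays within $\varepsilon$ of $\phi$ with probability at least $e^{-(I+\varepsilon)/\theta}$.*

*(b) Uniformly over starting points in a compact set, the chain is within $\varepsilon$ on $[0,T]$ of a path of cost less than $V$, except with probability at most $e^{-(V-\varepsilon)/\theta}$.*

*Proof.* For fixed batches we use [17, Theorem 6.3.3]. It applies to chains $w_{k+1}=w_k+\eta v_k$ whose conditional increment laws are weakly continuous in $w_k$, have moment generating functions bounded uniformly in $w_k$ at each argument, and have supports with convex hull $\mathbb R^d$. It gives the sample-path large deviation principle at speed $1/\eta$, uniformly on compact sets of starting points. The local rate is the Legendre transform of the log moment generating function. Our increments are Gaussian plus a bounded term and satisfy these hypotheses, and the resulting rate is $I/\sigma^2$.

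For (a) with large batches, approximate the controls by piecewise constant ones with $r>0$. Require each $g_k$ to lie within $\delta$ of the prescribed value $re$. For small $\sigma$, each requirement has conditional probability at least
$$\exp\big(-(\tfrac12|re-\nabla\mathcal L(w_k)|^2+C\delta)/\sigma^2\big).$$
For small $\delta$ and $\eta$, Gronwall's inequality keeps the chain close to $\phi$. Multiplying the probabilities proves (a).

For (b), let $N=\lceil T/\eta\rceil$. For $0<\delta<1$, Chernoff's bound gives

$$\mathbb P\Big(\frac\theta2\sum_{k<N}|\xi_k|^2>V-\delta\Big)\le\delta^{-dN/2}e^{-(1-\delta)(V-\delta)/\theta},$$

and $\theta N\to0$. Outside this event, all steps are $O(\sqrt\eta)$. Drive (6.3) with $re=g_k$ during step $k$. By Gronwall's inequality, this path approaches the chain uniformly, and its cost is eventually less than $V$. Now take $\delta$ small. ∎

For Block PSAM we apply the lemma block by block, using the Markov property. In (b), the approximating path may then jump by an arbitrarily small amount at a switch. This affects none of the estimates below.

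**Lemma 6.1.2.** *Fix $\varepsilon>0$. The following hold eventually in either regime.*

*(a) Let $A$ be a compact subset of a bounded open set $U$. Suppose that*

1. *every path from $A$ to $U^c$ costs at least $V$;*
2. *for some $T$, every path of duration $T$ in some fixed neighborhood of $\overline{U\setminus A}$ costs at least $V$.*

*Then a chain started in $A$ stays in $U$ until time $t$, and visits $A$ in each subinterval of length $T+1$, except with probability at most $(1+t/\eta)e^{-(V-\varepsilon)/\theta}$.*

*(b) Suppose that from each point of $\overline D$, some path of cost at most $V$ reaches an open set $O$. Then the mean time to reach $O\cup D^c$ is at most $e^{(V+\varepsilon)/\theta}$, uniformly in the starting point.*

*Proof.* A failure in (a) requires a step in $A$ after which the chain either leaves $U$ within time $T+1$ or remains in $U\setminus A$ for time $T$. Apply Lemma 6.1.1(b) with a small tolerance, use (C1) to connect the ends of the approximating path to $A$ and $U^c$, and sum over steps.

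For (b), compactness and Lemma 6.1.1(a) give a success probability of at least $e^{-(V+\varepsilon/2)/\theta}$ within a bounded time, from every point. Repeat the attempt. ∎

In particular, (a) gives $\mathcal E\ge V$ if $w^*\in A$ and $U\subset D$.

**Lemma 6.1.3.** *Consider paths in $\overline D$ on which $n\ge\epsilon>0$ and $\dot\phi=a+\beta+\zeta$, with $|\beta|\le n/2$.*

*(a) We have $\frac d{dt}\mathcal L\ge n^2/4-|\zeta|^2$. For $k\in\{1,3\}$, let $f_k(z)=(\operatorname{dist}(z,\{\mathcal L(w^*),\mathcal L(s)\})+\epsilon^2)^{-k/2}$. Then*

$$\int n^{2-k}dt\le C\Big|\int_{\mathcal L(\rm start)}^{\mathcal L(\rm end)}f_k(z)\,dz\Big|+C\epsilon^{-k}\int|\zeta|^2dt.\tag{6.5}$$

*(b) Suppose that a family of such paths lies in $\overline{\Omega'}$, starts within $o(1)$ of $w^*$, and ends within $o(1)$ of $\partial\Omega'$. Suppose also that $\mathcal L\le\mathcal L(s)+o(1)$ on them and that $\sup|\beta|+\int|\zeta|^2=o(1)$. Then they lie within $o(1)$ of the closure of $\gamma$. Centered at a fixed intermediate loss level, they converge locally uniformly to a time shift of $\gamma$.*

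*Proof.* The first inequality follows from $n|\zeta|\le n^2/4+|\zeta|^2$. Multiply it by $f_k(\mathcal L)$ and use $cn^{-k}\le f_k(\mathcal L)\le\epsilon^{-k}$ to obtain (6.5).

For (b), the endpoints converge to $s$ by (6.1). Let $z\notin\{w^*,s\}$ be a limit of points on the paths. By Gronwall's inequality, the paths centered at these points converge locally uniformly to the gradient-ascent orbit through $z$. They are defined for arbitrarily long times in both directions, since this orbit reaches no critical point in finite time. The orbit therefore stays in $\overline{\Omega'}$ and converges to $s$, so it is $\gamma$. ∎

We write $[W]$ for the value of a function $W$ at the end of a path minus its value at the start.

## 6.2 Proof of Theorem 3.2.1

**The potential.** Put $W=2\mathcal L-2\rho\Psi(a)$, $N=\nabla\Psi(a)=\mathbb Ee$ and $J=\nabla^2\Psi(a)$. Then $p=\nabla W=2a-2\rho HN$.

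We expand (6.2) in $\rho$. Its first two terms sum to $-2\rho\,a^\top HN+2\rho^2|HN|^2$. In the last term,

$$P=\rho He'+\tfrac12\rho^2\nabla^3\mathcal L[e',e']+O(\rho^3),\qquad\mathbb Ee'=-N+2\rho JHN+O(\rho^2),$$

and $e'$ has the law of $-e$ when $\rho=0$. Through second order, the last term is therefore

$$2\rho\,a^\top HN-2\rho^2|HN|^2-4\rho^2a^\top HJHN-\rho^2\,\mathbb E\nabla^3\mathcal L[a,e,e]+\frac{2\rho^2}{\sigma^2}\operatorname{Var}(a^\top He).$$

The function $\mathcal H(w,\nabla W)$ is smooth, and it vanishes at both critical points for every $\rho$. Hence

$$\mathcal H(w,\nabla W)=-\rho^2q+O(\rho^3n),\qquad |q|\le Cn.$$

The same expansion gives $b:=\nabla_p\mathcal H(w,\nabla W)=a+O(\rho n+\rho^2)$ and $\mathcal H(w,a)=-n^2/2+O(\rho^2n)$. In this regime, (C2) thus holds down to distance $\rho^{3/2}/2$ from the critical points.

By (6.2), $\mathcal H(w,p+z)\le\mathcal H(w,p)+b\cdot z+C|z|^2$ for all $z$. With $\zeta=\dot\phi-b$, this yields

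$$I\ge[W]+\rho^2\int q\,dt+c\int|\zeta|^2dt-C\rho^3\int n\,dt.\tag{6.6}$$

If $\zeta=0$, the supremum defining the cost rate is attained at $\nabla W$ by convexity. Then $I=[W]+\rho^2\int q+O(\rho^3\int n)$.

For paths at distance at least $\rho^{3/2}$ from the critical points, (6.5) gives $\int n\le C+C\rho^{-3/2}\int|\zeta|^2$. Therefore

$$I\ge[W]+c\int|\zeta|^2-C\rho^2,\qquad\text{and}\qquad I\le[W]+C\rho^2\ \text{ if }\zeta=0.\tag{6.7}$$

If such paths also satisfy Lemma 6.1.3(b) and $\int|\zeta|^2=O(\rho^2)$, then

$$\int q\,dt\to\Gamma_\sigma.\tag{6.8}$$

Indeed, convergence holds on each central interval $[-T,T]$. By (6.5) and the integrability of $|z|^{-1/2}$, the remaining integral of $n$ is at most $o(1)$ plus a quantity that vanishes as $T\to\infty$.

**Lower bound.** Take $A=\overline B_{\rho^{3/2}}(w^*)$ and $U=\Omega'\setminus\overline B_{\rho^{3/2}}(s)$. Condition 2 of Lemma 6.1.2(a) follows from (C2).

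For condition 1, stop the path when it leaves $U$, and keep the part after its last visit to $A$. Since $\Psi(a)\le Cn^2$, inequality (6.1) gives $[W]\ge2\Delta\mathcal L-C\rho^3$. We may assume that $I\le2\Delta\mathcal L+(|\Gamma_\sigma|+1)\rho^2$. Applying (6.7) to the path and to its initial parts gives $\int|\zeta|^2=O(\rho^2)$ and $\mathcal L\le\mathcal L(s)+o(1)$. Now (6.6) and (6.8) give $I\ge2\Delta\mathcal L+\rho^2\Gamma_\sigma-o(\rho^2)$.

**Upper bound.** Solve $\dot\phi=b$ backward from the point of $\gamma$ at distance $\rho^{5/4}$ from $s$. The loss decreases in backward time, so the solution stays in $\Omega$, avoids $B_{\rho^{3/2}}(s)$, and reaches $A$. By (6.8), its cost is $2\Delta\mathcal L+\rho^2\Gamma_\sigma+o(\rho^2)$.

By (C1), connections inside $A$ cost $o(\rho^2)$. So does crossing to the other descending orbit, at distance $\rho^{5/4}$ from $s$. From there a free path leaves $\overline D$, as in (C3). Finally, a free path from any point of $\overline D$ leaves $\overline D$ or comes within $\rho^{3/2}$ of a critical point. Lemma 6.1.2(b) gives the matching bound.

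**Strong noise.** We have $\|J\|\le C/\sigma$, $|N|\le1$ and $\mathbb E[ee^\top]\to I_d/d$ as $\sigma\to\infty$. Hence $q\to a\cdot\nabla(\operatorname{tr}H)/d$, and $|q|\le Cn$ uniformly for $\sigma\ge1$. Dominated convergence along $\gamma$ finishes the proof. ∎

## 6.3 Proof of Theorem 3.2.2

We treat the wall, the minimum and the saddle separately, and then combine them.

### 6.3.1 The wall

Let $u=a/n$ and $h=u^\top Hu$, and define

$$W=2\mathcal L-2\rho n+\rho^2h,\qquad g_0=-(n-2\rho h)u.$$

The control $re=g_0$ produces the velocity

$$b=-g_0-P(w,-u)=a+\rho(Hu-2hu)+O(\rho^2).$$

Again put $\zeta=\dot\phi-b$.

**Lemma 6.3.1.** *Let $R\ge R_0$. A path in $\overline D$ at distance at least $R\rho$ from both critical points satisfies*

$$I\ge[W]+c\int|\zeta|^2-C\rho^2/R.$$

*With the control $g_0$, it satisfies $I\le[W]+C\rho^2/R$. The constants do not depend on $R$.*

*Proof.* Put $k=Hu-hu$ and $\tau=\nabla^3\mathcal L[u,u,u]$. Then

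$$p=\nabla W=2nu-2\rho Hu+\rho^2\big(\nabla^3\mathcal L[u,u]+2Hk/n\big).$$

For a control $g=re$, the cost rate minus $\frac d{dt}W$ is

$$f(g)=\tfrac12|g-a|^2+p\cdot g+p\cdot P(w,e).$$

At $g_0$, up to errors $O(\rho^3/n)$, the three terms are

$$\begin{aligned}
&2n^2-4\rho nh+2\rho^2h^2,\\
-{}&2n^2+6\rho nh-\rho^2(n\tau+2|k|^2+4h^2),\\
-{}&2\rho nh+\rho^2(n\tau+2|k|^2+2h^2).
\end{aligned}$$

They sum to zero, so $f(g_0)=O(\rho^3/n)$.

Let $z=g-g_0$. For every control, including $r=0$, we have $|e+u|\le C|z|/n$ and

$$e+u=(z-(z\cdot u)u)/|g_0|+O(|z|^2/n^2).$$

It follows that

$$p\cdot\big(P(w,e)-P(w,-u)\big)=2\rho\,k\cdot z+O(\rho|z|^2/n+\rho^2|z|/n).$$

Also $g_0-a+p=-2\rho k+O(\rho^2/n)$. The leading linear terms in $f(g)-f(g_0)$ cancel, leaving

$$f(g)-f(g_0)=\tfrac12|z|^2+O(\rho|z|^2/n+\rho^2|z|/n).$$

Since $|\zeta|\le C|z|$, we obtain $f(g)\ge c|\zeta|^2-C\rho^3/n$. By (6.5), $\rho^3\int n^{-1}\le C\rho^2/R+CR^{-3}\int|\zeta|^2$. Both claims follow for large $R_0$. ∎

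Near a critical point $w_c$ with Hessian $H_c$, write $w=w_c+\rho x$, and divide $r$ by $\rho$ and costs by $\rho^2$. On bounded sets of $x$, system (6.3) becomes an $O(\rho)$ perturbation of the **model**

$$\dot x=-re-H_ce,\qquad\text{cost rate}=\tfrac12|re-H_cx|^2.\tag{6.9}$$

Under the same controls, with bounded duration and cost, the two systems have paths and costs that differ by $O(\rho)$. Moreover, $W=2\mathcal L(w_c)+\rho^2W_c(x)+o(\rho^2)$ locally uniformly for $x\ne0$, where

$$W_c(x)=x^\top H_cx-2|H_cx|+\frac{x^\top H_c^3x}{|H_cx|^2}.$$

### 6.3.2 The minimum

Write $x=x_\parallel+x_\perp$, where $x_\parallel$ lies in the $\lambda$-eigenspace, and let $y=|x_\parallel|$. Define

$$F(y)=\begin{cases}\lambda y^3/6,&y\le2,\\ \lambda(y-1)^2+\lambda/3,&y\ge2.\end{cases}$$

For $y\ge2$ and $|x_\perp|\le1$, we have

$$F(y)=W_*(x)+\lambda/3+O(|x_\perp|).\tag{6.10}$$

**Lemma 6.3.2.** *Fix $\delta>0$ and a bounded set of points $x$. Every path from $\overline B_{\delta\rho}(w^*)$ to $w^*+\rho x$ costs at least $\rho^2(F(y)-F(\delta)-o(1))$. If $x_\perp=0$, some path from $w^*$ to $w^*+\rho x$ costs $\rho^2(F(y)+o(1))$.*

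*Proof.* Direct minimization gives

$$F'(y)=\min_{z\ge0}\frac{(z+\lambda y)^2}{2(z+\lambda)},\qquad\text{attained at }z=\lambda(y-2)_+.$$

By (C2), reaching a large rescaled distance $R'$ has rescaled cost at least $cR'^2$. We may therefore assume that the rescaled path stays bounded.

Where $y\ge\delta$, put $\alpha=e\cdot x_\parallel/y$. Then $\dot y=-\alpha(r+\lambda)+O(\rho)$, and the rescaled cost rate is at least $\frac12(|r\alpha-\lambda y|-C\rho)_+^2$. There are two cases with $\dot y>0$.

- If $\alpha\ge0$, then $\dot y$ and $r\alpha$ are $O(\rho)$, while the cost rate is at least $c\delta^2$.
- If $\alpha<0$, put $z=-r\alpha$. Then $\dot y\le z+\lambda+C\rho$, while the cost rate is at least $\frac12(z+\lambda y-C\rho)^2$.

In both cases the cost rate is at least $(1-o(1))F'(y)\dot y$. Integrating proves the lower bound.

For the upper bound, move along the ray to $x$ in the model, with $e=-x/|x|$ and $r=\lambda(y-2)_+$. This takes finite time and costs $F(|x|)$. Use the same controls in the true system, and correct the endpoint by (C1). ∎

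**Lemma 6.3.3.** *Consider paths as in Lemma 6.1.3(b) that start at time zero on the boundary of the core of $w^*$, avoid the cores afterwards, and satisfy $\int|\zeta|^2=O(\rho^2)$. Along a subsequence, $(\phi-w^*)/\rho$ converges locally uniformly to a curve $x$ with*

$$|x(t)|\to\infty,\qquad x_\perp(t)\to0\qquad(t\to\infty).$$

*If $\zeta=0$, then $x_\perp(t)=0$ for large $t$. For every $R$, the paths stay outside $B_{R\rho}(w^*)$ after a time independent of $\rho$.*

*Proof.* Lemma 6.1.3(a) gives $\mathcal L(\phi(t))-\mathcal L(w^*)\ge\rho^2(ct-C)$. This proves the last claim and the divergence of any limit. By Gronwall's inequality, the Arzelà–Ascoli theorem and weak compactness in $L^2$, a subsequence converges to a solution of

$$\dot x=H_*x+H_*u-2hu+\zeta',\qquad \zeta'\in L^2,\tag{6.11}$$

where now $u=H_*x/|H_*x|$ and $h=u^\top H_*u$.

We next show that $x_\perp$ is bounded. Let $t'$ be the first time at which the loss reaches a fixed level slightly above $\mathcal L(w^*)$. Then $t'\to\infty$, and $\phi(t')$ converges to a point of $\gamma$.

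Let $w^*+z(\cdot)$ be the gradient-descent orbit from $\phi(t')$. By Assumption 2.3.2, the level can be chosen so that $\chi=|z_\perp|/|z_\parallel|$ starts below $1/2$. While $\chi\le1$, the spectral gap above $\lambda$ gives $\dot\chi\le-c\chi+C|z|$. Since $|z|$ is small and decays exponentially, $\chi$ tends to zero uniformly in $\rho$.

Gradient descent is a contraction near $w^*$, and the reversed path follows it with forcing $O(\rho)+|\zeta|$. By Cauchy–Schwarz,

$$|\phi(t)-w^*-z(t'-t)|\le C\rho\qquad(0\le t\le t').$$

Fix $t$, divide by $\rho$, and let $\rho\to0$. This gives $|x_\perp(t)|\le C$.

Since $|x|\to\infty$, it follows that $u_\perp\to0$. Projecting (6.11) and using boundedness, we get

$$x_\perp(t)=-\int_t^\infty e^{-H_*(t''-t)}\big(O(|u_\perp|)+\zeta'_\perp\big)\,dt''\longrightarrow0.$$

If $\zeta'=0$, the forcing is $O(|x_\perp|/|x|)$. A nonzero $x_\perp$ at a large time would then grow exponentially, which contradicts boundedness. ∎

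### 6.3.3 The saddle

Use the model with $H_c=H_s$, and now write $x=x_1v+x_\perp$. Let $M(x)$ be the infimum of the model cost from $x$ to $\{x_1=0\}$. Define

$$S_R=-\inf\{W_s(x)+M(x):|x|=R,\ x_1\le0\}.$$

The model is invariant under $(x,e)\mapsto(-x,-e)$. Hence $S_R$ depends only on $H_s$ and $R$, and not on the side on which the valley lies. We will show that $S(H_s)=\lim_{R\to\infty}S_R$ exists.

**Lemma 6.3.4.**

*(a) Fix $R',\delta,V>0$. There is $T$ such that every rescaled path of duration $T$ in $\overline B_{R'}(0)$ that avoids the $\delta$-balls around $0$ and $\pm v$ has rescaled cost at least $V$. This holds in the model, and in the true system for all small $\rho$.*

*(b) We have $M\le C\delta$ on the $\delta$-balls around $0$ and $-v$. Free model paths in $\{x_1=0\}$ approach $0$.*

*(c) For large $R$, we have $S_R\ge(8+16\sqrt2/3)\mu$, with equality when $d=1$. Near-minimizers in the definition of $S_R$ satisfy $|x_\perp|\le C\sqrt R$.*

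*Proof.* Free model paths solve $\dot x=-H_sx-H_s^2x/|H_sx|$. Their transverse coordinates decay at least exponentially, and the hyperplane $\{x_1=0\}$ is invariant. On the axis, $\dot x_1=\mu(x_1-\operatorname{sgn}x_1)$. Together with (C1), this proves (b).

It also shows that no free path stays forever in the compact set of (a), because its limit set would be an invariant subset of the axis. By compactness, every free path reaches a fixed positive distance from that set within a bounded time. Away from $0$, the velocity differs from the free velocity by at most $C|re-H_sx|+O(\rho)$. Staying in the set for that time therefore has a fixed positive cost. Repeating the argument proves (a).

For (c), consider motion toward $0$ from $x=-yv$, where $W_s=-\mu(y+1)^2$.

- With $e=-v$, the speed is $r-\mu$ and the cost rate is $\frac12(r+\mu y)^2$. The least cost per unit length is $2\mu(y+1)$.
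- With $e=v$, the speed is $\mu-r$ and the cost rate is $\frac12(\mu y-r)^2$. The least cost per unit length is $2\mu(y-1)_+$ for $y\le2$, and $\mu y^2/2$ for $y\ge2$.

The second choice is cheaper exactly when $y<Y=2+2\sqrt2$. The point $y=1$ can be crossed at arbitrarily small cost by (C1). For $R\ge Y$, integration gives

$$W_s(-Rv)+M(-Rv)\le\mu\Big(1+\frac{Y^3-8}6-(Y+1)^2\Big)=-\Big(8+\frac{16\sqrt2}3\Big)\mu.$$

When $d=1$ there are no other controls, so equality holds.

In any dimension, $-\frac d{dt}|x_1|\le|re-H_sx|-\mu(|x_1|-1)$. Multiplying by $2\mu(|x_1|-1)_+$ and integrating gives $M(x)\ge\mu(|x_1|-1)_+^2$. Hence $W_s+M\ge x_\perp^\top H_sx_\perp-CR$ on the sphere of radius $R$. This proves the last claim. ∎

The saddle attracts SAM, so reaching it does not finish the escape. The next lemma shows that this trap does not change the exponent at order $\rho^2$.

**Lemma 6.3.5.** *Fix a small $\delta>0$ and then a sufficiently small $\rho$. Eventually in the large-batch regime, a chain started in $\overline B_{\delta\rho}(s)$ leaves $D$ within time $e^{C\rho^2/\theta}$ with probability at least $e^{-C\delta\rho^2/\theta}$.*

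*Proof.* In rescaled coordinates, let $A=\overline B_\delta(0)$, and let $U$ be $B_{R_1}(0)$ minus the closed $\delta$-balls around $\pm v$. Let $m$ be the infimum of the model cost from $A$ to $U^c$. By (C1), $m\le C$ independently of $R_1$ and $\delta$.

By Lemma 6.3.4(a), a true path of bounded rescaled cost from $A$ to $U^c$ has bounded duration after its last visit to $A$. Comparison with the model shows that it costs at least $\rho^2(m-\delta)$. Put $t=e^{\rho^2(m-2\delta)/\theta}$. By Lemma 6.1.2(a), with probability at least $1/2$ the chain stays in $U$ until time $t$ and returns to $A$ at bounded intervals.

By symmetry, some model path of cost at most $m+\delta$ leaves $U$ with $x_1\ge0$. On it $|x_\perp|\le C$, because $\frac d{dt}|x_\perp|\le-c|x_\perp|+C+|re-H_sx|$. If it ends near $v$, move to $(1+\delta)v$ at cost $C\delta$, and follow the axis outward for free. In either case it reaches the outer sphere with $x_1\ge0$ and $|x_\perp|\le C$. For large $R_1$, (C3) applies to the corresponding true path.

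Thus, from every point of $A$, the chain leaves $D$ within a bounded time $T'$ with probability at least $\pi=e^{-\rho^2(m+C\delta)/\theta}$.

Consider successive visits to $A$ spaced at least $T'$ apart. Each of the first $\max(1,\lfloor ct\rfloor)$ visits occurs by time $t$, and before exit, with probability at least $1/2$. Here $c$ may depend on $\rho$ and $\delta$. The events that the first exit occurs within time $T'$ after these visits are disjoint. Their total probability is at least $\max(1,\lfloor ct\rfloor)\pi/2$, which proves the claim. ∎

### 6.3.4 Combining the estimates

Fix a large $R$ and a small $\delta$. It suffices to prove each bound along a subsequence of an arbitrary sequence $\rho\to0$.

**Lower bound.** Let $A=\overline B_{\delta\rho}(w^*)$, and let $U$ be $\Omega'$ minus the closed $\delta\rho$-balls around $s$ and $s-\rho v$. Consider a path from $A$, stopped when it leaves $U$. Since $S_R\ge0$, we may assume that its cost is at most $2\Delta\mathcal L+\lambda\rho^2$.

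By (6.1), $W\ge2\mathcal L(s)+cR^2\rho^2$ on $\partial\Omega'\setminus B_{R\rho}(s)$. Lemma 6.3.1 therefore forces the path to reach $\overline B_{R\rho}(s)$. Let $t_1$ be the first such time, and write $\phi(t_1)=s+\rho x^0$. Let $t_0$ be the last earlier time in the core of $w^*$.

On $[t_0,t_1]$, Lemma 6.3.1 gives $\int|\zeta|^2\le C_R\rho^2$ and $\mathcal L\le\mathcal L(s)+o(1)$. Hence Lemma 6.3.3 applies. Choose $t$ so large that $|x_\perp(t)|\le1/R$ and the path stays outside $B_{R\rho}(w^*)$ on $[t_0+t,t_1]$. Use Lemma 6.3.2 and (6.10) before time $t_0+t$, and Lemma 6.3.1 afterwards. The cost up to $t_1$ is at least

$$2\Delta\mathcal L+\rho^2\big(\lambda/3+W_s(x^0)-C\delta-C/R-o(1)\big).\tag{6.12}$$

The remaining cost is thus at most $C_R\rho^2$. We claim that the rest of the path stays in $B_{R'\rho}(s)$, for some $R'$ depending on $R$.

An excursion outside $B_{R\rho}(s)$ ends on that sphere or on $\partial\Omega'$. It cannot visit the core of $w^*$, since climbing back has a cost of order one by (C2). Its net change in loss is at least $-C_R\rho^2$. By (C2), $\int n^2\le C_R\rho^2$ on the excursion, and then $\int|\dot\phi|^2\le C_R\rho^2$ by (6.3). Near $s$, we have $\frac d{dt}|\phi-s|^2\le Cn|\dot\phi|$, and the claim follows.

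By Lemma 6.3.4(a), the rest of the path has bounded duration. Comparison with the model and Lemma 6.3.4(b) show that it costs at least $\rho^2(M(x^0)-C\delta-o(1))$. Adding (6.12), we obtain

$$I\ge2\Delta\mathcal L+\rho^2\big(\lambda/3-S_R-C\delta-C/R-o(1)\big).\tag{6.13}$$

It remains to check condition 2 of Lemma 6.1.2(a). As in Lemma 6.3.4(a), it suffices to exclude a free path that stays forever in a small compact neighborhood of $\overline{U\setminus A}$. By (C2), such a path must visit the cores at arbitrarily late times.

Near $w^*$, convexity gives $\frac d{dt}\mathcal L=-a\cdot\nabla\mathcal L(w+\rho u)\le-n^2$. A free path entering that core therefore approaches $w^*$. If the path keeps returning to the saddle core, the excursion estimate above confines it to a bounded rescaled ball, contradicting Lemma 6.3.4(a). Thus the right side of (6.13) is a lower bound for $\mathcal E_{\rm SAM}$.

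**Upper bound.** Choose $x^0$ within $1/R$ of the infimum defining $S_R$. By Lemma 6.3.4(c), the point $s+\rho x^0$ lies in $\Omega$ and has loss at most $\mathcal L(s)-cR^2\rho^2$.

Solve $\dot\phi=b$ backward from this point until it reaches the core of $w^*$. It stays at distance at least $cR\rho$ from $s$. By Lemma 6.3.3 with $\zeta=0$, it passes within $o(\rho)$ of a point $w^*+\rho x$ with $x$ in the $\lambda$-eigenspace, and it stays outside $B_{R\rho}(w^*)$ afterwards.

Go from $w^*$ to that point using Lemma 6.3.2, join $\phi$ using (C1), and follow it to $s+\rho x^0$. Then use nearly optimal model controls to reach $\{x_1=0\}$, followed by the controls of a free model path toward $0$. The true path ends in $B_{\delta\rho}(s)$. By (6.10) and Lemma 6.3.1, its cost is at most

$$V=2\Delta\mathcal L+\rho^2\big(\lambda/3-S_R+C/R+o(1)\big).$$

From any other point of $\overline D$, a free path approaches $w^*$, leaves $\overline D$, or enters the saddle core. In the last case, reaching $s$ costs $O(\rho^2)$. By Lemma 6.1.2(b), the mean time to reach $B_{\delta\rho}(s)\cup D^c$ has exponent at most $V$. Alternating this stage with the attempt of Lemma 6.3.5 gives $\mathcal E_{\rm SAM}\le V+C\delta\rho^2$, uniformly over starting points.

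Now let $\delta\to0$. Every limit point of $(\mathcal E_{\rm SAM}-2\Delta\mathcal L)/\rho^2$ lies within $C/R$ of $\lambda/3-S_R$, for every large $R$. Hence $S_R$ converges to a finite limit, and the expansion holds. Lemma 6.3.4(c) gives the remaining assertions. ∎

## 6.4 Proof of the Exponent in Theorem 4.2.1

Outside the cores, both regimes have $W=2\mathcal L-2\rho\Psi(a)+O(\rho^2)$, and (6.7) holds during SAM blocks. For large batches, this is Lemma 6.3.1. During SGD blocks, (6.7) holds with $W=2\mathcal L$ and $b=a$, by (6.4).

**Lower bound.** Let $A$ be the core of $w^*$, and let $U$ be $\Omega'$ minus the saddle core. Condition 2 of Lemma 6.1.2(a) follows from (C2).

Take a path from $A$ of cost at most $2\Delta\mathcal L$, stopped when it leaves $U$. Keep the part after its last visit to $A$. It lasts $O(\rho^{-2})$, so it contains at most one switch.

Let $z$ be the endpoint of its SAM portion, or its starting point if there is no such portion. Summing (6.7) and using $\Psi\ge0$ gives

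$$I\ge2\Delta\mathcal L-2\rho\Psi(\nabla\mathcal L(z))+c\int|\zeta|^2-C\rho^2.$$

Thus $\int|\zeta|^2=O(\rho)$. Applying (6.7) to initial parts also gives $\mathcal L\le\mathcal L(s)+O(\rho)$. By Lemma 6.1.3(b), $z$ is within $o(1)$ of the closure of $\gamma$. Hence $I\ge2\Delta\mathcal L-2\rho G-o(\rho)$, for every phase of the schedule.

**Upper bound.** Let $z\in\gamma$ attain $G$. Solving $\dot\phi=b$ backward from $z$ gives a SAM path from the core of $w^*$ to $z$. Its cost is at most

$$2(\mathcal L(z)-\mathcal L(w^*))-2\rho G+C\rho^2.$$

Continue with SGD along $\gamma$, cross the saddle core by (C1), and leave $\overline D$ by (C3). This costs at most $2(\mathcal L(s)-\mathcal L(z))+C\rho^2$. Each portion lasts $O(\rho^{-2})$ and so fits inside its block.

From any starting point and phase, wait for the next SGD block. If the chain is still in $D$, a free path leaves $\overline D$ or enters a core. From the saddle core, exit within that block costs $O(\rho^2)$.

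From the core of $w^*$, the chain stays in $B_{C\rho}(w^*)$ for any bounded waiting time with probability tending to one, by (C2) and Lemma 6.1.1(b). We may therefore start the path above so that it reaches $z$ exactly when a SAM block ends. By (C1), the initial connection costs $O(\rho^2)$, and a detour fixes its duration.

Each attempt takes a bounded number of periods. By Lemma 6.1.1(a), it succeeds with probability at least $\exp(-(2\Delta\mathcal L-2\rho G+C\rho^2)/\theta)$. This gives the matching bound, uniformly over starting points. None of the cost estimates depends on $T_1$ or $T_2$.## 6.5 Proof of Theorem 3.3.1 and of Selection in Theorem 4.2.1

The two wells have the same $\Delta\mathcal L$ and the same $H_s$. In each case, the expansions show that for small $\rho$ the claimed minimum $w_i$ has a strictly larger exit exponent than the other minimum $w_j$. Choose $V$ strictly between the two bounds proved above, and let $t=e^{V/\theta}$, rounded to a whole number of steps or periods.

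The growth conditions give

$$\mathbb E[|w_{k+1}|^2\mid w_k]\le(1-c\eta)|w_k|^2+C\eta$$

for small $\eta$. The chain is Feller, so stationary distributions exist, and they have uniformly bounded second moments. It thus suffices to show that the chain is in $B_r(w_i)$ at time $t$ with probability tending to one. We need this uniformly over starting points in any compact set, for a small fixed $r$.

Choose $M_0>\mathcal L(s)$ and $M_1>M_0+V$. By (C2) and Lemma 6.1.1(b), the chain enters $\{\mathcal L\le M_0\}$ within a bounded time. By (C2) and Lemma 6.1.2(a), it then stays in $\{\mathcal L<M_1\}$ until time $t$. These events, and those below, have probability tending to one.

Apply the uniform upper bound for $w_j$ to $D=\{\mathcal L<M_1\}\setminus\overline B_r(w_i)$. By Markov's inequality, the chain reaches $\overline B_r(w_i)$ before time $t/2$.

Let $A$ and $U$ be the sets used in the lower bound for $w_i$. Leaving $U$ from $\overline B_r(w_i)$ has positive cost, and so does remaining in $U\setminus A$ for a long time. The chain therefore enters $A$ within a bounded time. By Lemma 6.1.2(a), it then returns to $A$ at bounded intervals until time $t$. By Lemma 6.1.1(b), on any final interval of fixed length it is close to a path from $A$ of arbitrarily small cost. By (C2), it lies in $B_r(w_i)$ at time $t$.

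Finally, we locate the limit inside this ball, where $\mathcal L$ is strongly convex.

- **Large-batch SAM.** Free paths satisfy $\frac d{dt}\mathcal L\le-n^2$ away from $w_i$. Taking the final interval long and the cost small puts the chain arbitrarily close to $w_i$.
- **Fixed-batch SAM.** The mean drift is $-\nabla\mathcal L+O(\rho n+\rho^2)$, and it is $C^1$-close to $-\nabla\mathcal L$. It has a unique attracting zero within $O(\rho^2)$ of $w_i$, and the chain concentrates at that zero.
- **Block PSAM.** The same arguments apply block by block. The limit is $w_i$ for large batches, and a point within $O(\rho^2)$ of $w_i$ for fixed batches.

This requires one qualification of the definition in Section 3.3. In the fixed-batch regime, "selects $w_i$" means convergence to a point mass within $O(\rho^2)$ of $w_i$, because SAM slightly displaces the equilibrium inside the chosen well. In the large-batch regime, the limit is exactly the point mass at $w_i$. ∎
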